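# The Asymptotic Sample Length for Valid Generalisation from Approximate Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that every function in a class $\mathcal H$ which is within $\eta$ of a target on a random sample is required, with probability at least $1-\delta$, to be within $\eta$ of it outside a set of measure less than $\epsilon$. Anthony, Bartlett, Ishai and Shawe-Taylor showed when a distribution-independent sample length achieves this, and determined that length to within a factor of order $\ln(1/\epsilon)$. We determine it asymptotically, with its leading constant, for every class. If the associated dimension is $d$, and $G(n)$ is the greatest number of error patterns of size at most $d$ on $n$ points, then for $\epsilon,\delta\le 1/2$ the least sufficient length is

$$\frac{\Lambda+O\big(d\ln(2+\Lambda/d)\big)}{\ln\big(1/(1-\epsilon)\big)},\qquad \Lambda=\ln\frac{G(d/\epsilon)}{\delta}.$$

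The implied constant is absolute, and the order of the error term is best possible. We also find exactly which functions of $\eta$ occur as the leading constant of a class of finite pseudo-dimension.

## 1 Introduction and Definitions

In probabilistic models of learning, a combinatorial dimension usually decides whether generalisation is possible, but gives only a rough estimate of the number of examples required. This is the position for approximate interpolation of real-valued functions, studied by Anthony, Bartlett, Ishai and Shawe-Taylor [3]. Our purpose is to replace their estimates by an asymptotic formula.

### 1.1 The problem

Fix non-empty sets $\mathcal H$ (the hypotheses) and $\mathcal C$ (the targets) of real functions on a set $X$. Neither need be bounded. Fix also a *proximity* $\eta>0$ and a *slack* $\gamma\ge0$. We say that $h$ is *close* to $t$ at $x$ if $|h(x)-t(x)|<\eta$, and *far* from $t$ at $x$ if $|h(x)-t(x)|\ge\eta+\gamma$.

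Given $t\in\mathcal C$ and a distribution $\mathcal P$ on $X$, a sample $\mathbf x\in X^m$ is *unreliable* if some $h\in\mathcal H$ is close to $t$ at every $x_i$, but far from $t$ on a set of measure at least $\epsilon$. As in [3], the events we consider are assumed measurable.

**Definition 1** *Let $F(m,\epsilon)$ be the supremum, over $t\in\mathcal C$ and $\mathcal P$, of the $\mathcal P^m$-probability that a sample is unreliable. The* sample complexity *$m^*=m^*(\epsilon,\delta)$ is the least integer $m\geq 0$ with $F(m,\epsilon)\le\delta$, or infinity if there is none.*

The function $F$ is non-increasing in $m$. When $\gamma=0$, finiteness of $m^*$ for all $\eta,\epsilon,\delta$ is what [3] calls *valid generalisation of $\mathcal C$ from approximate interpolation*. The case $\gamma>0$ is the variant described at the end of that paper.

If no hypothesis is close to a target at one point and far from it at another, then $m^*\le1$. We exclude this trivial case throughout.

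### 1.2 Relation to earlier work

The main theorem of [3] states that a $[0,1]$-valued class validly generalises $\mathbb R^X$ precisely when its pseudo-dimension is finite, or equivalently when its band-dimension is finite at every scale. The sharpest accompanying estimates involve a dimension $d^*$, recalled below, and have the form

$$\Omega\left(\frac{d^*+\ln(1/\delta)}{\epsilon}\right)\le m^*\le O\left(\frac{d^*\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\right).\tag{1}$$

When $\gamma=0$, results on $\{0,1\}$-valued classes can be applied. The argument of Komlós, Pach and Woeginger [12] gives the upper bound $(d^*+o(1))\epsilon^{-1}\ln(1/\epsilon)$, which may be far from the truth for a particular class.

The closest earlier result for individual classes is due to Hanneke [10]. For a binary class of VC-dimension $d$ and star number $s$, he bounded the worst error of a consistent hypothesis below and above by constant multiples of

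$$\frac{d+\ln\min(s,m)+\ln(1/\delta)}{m}\qquad\text{and}\qquad\frac{d\ln(e\min(s,m)/d)+\ln(1/\delta)}{m}.$$

This decides whether the logarithm in (1) is present, but leaves its coefficient uncertain by a factor of order $d$.

For $\gamma>0$, Anthony and Bartlett [2] characterised valid generalisation by the fat-shattering function, with logarithmic gaps in the sample length. Bourneuf, Charbit and Thomassé [5] extended the $\epsilon$-net theorem to the partial concept classes that underlie this case.

The count we use is a version of the shallow-cell complexity of a set system, which has provided upper bounds on the size of $\epsilon$-nets [7, 13]. We show that, for random samples, it gives upper and lower bounds that agree to first order for every class, with or without slack. Methods taken from elsewhere are credited where they are used.

## 2 Error Patterns and the Main Results

We first recall two standard dimensions. A finite set $S\subseteq X$ is *pseudo-shattered* by $\mathcal H$ if there is $r:S\to\mathbb R$ such that, for each $E\subseteq S$, some $h\in\mathcal H$ has $h>r$ on $E$ and $h<r$ on $S\setminus E$. It is *$\alpha$-shattered* if these inequalities can be strengthened to $h\ge r+\alpha$ and $h\le r-\alpha$. The suprema of the sizes of such sets are $\mathrm{Pdim}(\mathcal H)$ and $\mathrm{fat}_{\mathcal H}(\alpha)$.

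**Definition 2** *Let $Y\subseteq X$ be finite and let $t\in\mathcal C$. A set $E\subseteq Y$ is a* pattern *if some $h\in\mathcal H$, called a* witness*, is far from $t$ on $E$ and close to $t$ on $Y\setminus E$. Write $\mathcal E(Y,t)$ for the family of patterns, and put*

$$d^*=\sup\{|Y|:\ \mathcal E(Y,t)=2^Y\text{ for some }t\in\mathcal C\},$$

$$N(n,k)=\max_{t\in\mathcal C,\ |Y|\le n}\big|\{E\in\mathcal E(Y,t):|E|\le k\}\big|\qquad(n,k\ge 0\text{ real}).$$

Patterns are preserved by restriction: if $E\in\mathcal E(Y,t)$ and $Z\subseteq Y$, then $E\cap Z\in\mathcal E(Z,t)$.

For $\gamma=0$, the number $d^*$ is the dimension $\mathrm d^*_{\mathcal H,\mathcal C}(\eta)$ of [3], which is within a factor of two of the band-dimension when $\mathcal C=\mathbb R^X$. If $d^*=\infty$, then $F(m,\epsilon)=1$ for all $\epsilon\le1/2$: use the uniform distribution on $2m$ points, all of whose subsets are patterns.

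Suppose, then, that $d^*$ is finite. Fix any integer $d\ge\max(1,d^*)$, and write

$$G(n)=N(n,d),\qquad \lambda=\ln\frac1{1-\epsilon}.$$

Our main result is the following.

**Theorem 3** *There is an absolute constant $c_0$ such that, for all $0<\epsilon\le1/2$ and $0<\delta<1$,*

$$\big|\lambda\, m^*(\epsilon,\delta)-\Lambda\big|\le c_0\,d\,\ln\frac{2+\Lambda/d}{1-\delta},\qquad\text{where }\ \Lambda=\ln\frac{G(d/\epsilon)}{\delta}.$$

For a class of $N$ functions, the union bound gives the sufficient length $\lceil\lambda^{-1}\ln(N/\delta)\rceil$. The theorem says that this expression is asymptotically exact for every class, once $N$ is replaced by $G(d/\epsilon)$.

For $\delta\le1/2$, the relative error tends to zero as $\Lambda/d\to\infty$, uniformly over all problems. When $\Lambda/d$ is bounded the theorem gives $m^*=O(d/\epsilon)$, which for $d=d^*$ matches the lower bound in (1). For a fixed problem, the result takes a simpler form.

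**Corollary 4** *Fix $\mathcal H,\mathcal C,\eta,\gamma$ with $d^*<\infty$, fix $\delta\in(0,1)$, and let $\epsilon\to0$. Either $G$ is bounded and $m^*=O(1/\epsilon)$, or $G(n)\ge n$ for all positive integers $n$ and*

$$m^*(\epsilon,\delta)=\frac{\ln G(1/\epsilon)+O(\ln\ln(1/\epsilon))}{\epsilon}=(1+o(1))\frac{\ln G(1/\epsilon)}{\epsilon}.$$

For binary classes the division into these two cases is that of [10]; the asymptotic formula is the new part. Since the formula does not involve $\delta$, the probability $F$ falls from nearly 1 to nearly 0 while $m$ changes by a factor $1+o(1)$.

In [3], the possibility of generalising arbitrary targets by a bounded class does not depend on $\eta$. Our second result describes completely how the leading constant can depend on it. For $\mathcal C=\mathbb R^X$ and $\gamma=0$, define

$$\rho_{\mathcal H}(\eta)=\limsup_{\epsilon\to0}\frac{\epsilon\, m^*(\epsilon,\delta)}{\ln(1/\epsilon)}.$$

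**Theorem 5** *If $\mathrm{Pdim}(\mathcal H)=p<\infty$, then $\rho_{\mathcal H}$ is independent of $\delta$, is non-decreasing in $\eta$, and takes its values in $\{0\}\cup[1,p]$. Conversely, every non-decreasing function $\rho:(0,1/2]\to\{0\}\cup[1,\infty)$ agrees on $(0,1/2]$ with $\rho_{\mathcal H}$ for some class $\mathcal H$ of $[0,1]$-valued functions of finite pseudo-dimension. For this class the upper limit is a limit.*

In particular, a more generous tolerance never lowers the leading constant. It may even change the order of $m^*$ from $1/\epsilon$ to $\epsilon^{-1}\ln(1/\epsilon)$.

Theorem 3 is proved in Sections 3 and 4. In those sections $\epsilon\le1/2$ and all implied constants are absolute.

## 3 Bounding the Sample Length from Above

We begin by showing that small patterns control the number of larger ones. A family $\mathcal A$ of subsets of a finite set *shatters* $S$ if $\{E\cap S:E\in\mathcal A\}=2^S$. Pajor's form of Sauer's lemma [16] states that $\mathcal A$ shatters at least $|\mathcal A|$ sets. We combine it with the random sampling method of Clarkson and Shor [8].

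**Proposition 6** *For $n,k\ge0$ and $0<q<1$,*

$$N(n,k)\le 2q^{-d}(1-q)^{-k}\,G(d+2qn).$$

**Proof:** Let $|Y|\le n$, and let $\mathcal A$ consist of the members of $\mathcal E(Y,t)$ of size at most $k$. If $\mathcal A$ shatters $S$, then $\mathcal E(S,t)=2^S$, so $|S|\le d$. Moreover, $S$ is contained in some $E_S\in\mathcal A$.

Form $Z\subseteq Y$ by retaining each point independently with probability $q$. The event $Z\cap E_S=S$ has probability at least $q^d(1-q)^k$. The event $|Z\setminus E_S|\le2qn$ is independent of it, and has probability at least $1/2$ by Markov's inequality. When both occur, $|Z|\le d+2qn$ and $S\in\mathcal E(Z,t)$.

Hence, whatever $Z$ is, both events occur for at most $G(d+2qn)$ of the shattered sets $S$. There are at least $|\mathcal A|$ shattered sets, and the result follows on taking expectations. □

To pass from patterns to probabilities, we count the ways of holding out $k$ points from a sample of length $m+k$. This device is used by Hanneke and Kontorovich [11] for support vector machines.

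**Proposition 7** *For all $m\ge0$,*

$$F(m,\epsilon)\le\left(4+\frac{16\epsilon m}{d}\right)^{2d}G(d/\epsilon)\,(1-\epsilon)^m.$$

**Proof:** We may assume $m\geq1$. Fix $t$ and $\mathcal P$, and put $k=\lfloor\epsilon m/(1-\epsilon)\rfloor$, so that $k\le2\epsilon m\le m$. Draw $x_1,\dots,x_{m+k}$ independently from $\mathcal P$. Call a set $I$ of $k$ indices *good* if some hypothesis is far from $t$ at $x_i$ for all $i\in I$, and close to $t$ at $x_i$ for all $i\notin I$.

If the $m$ points indexed outside $I$ form an unreliable sample, then $I$ is good with conditional probability at least $\epsilon^k$. On the other hand, a good $I$ gives a pattern $E=\{x_i:i\in I\}$ on the set of points drawn. This pattern determines $I$, since no hypothesis is both close and far at one point. There are therefore at most $N(2m,2\epsilon m)$ good sets, and so

$$\binom{m+k}{k}\epsilon^k\,F(m,\epsilon)\le N(2m,2\epsilon m).$$

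Our choice of $k$ satisfies $(m+k+1)\epsilon-1\le k\le(m+k+1)\epsilon$. Thus $k$ is a mode of the binomial distribution with parameters $m+k$ and $\epsilon$. By Markov's inequality, at least half of that distribution lies on the integers in $[0,4\epsilon m]$. Hence $\binom{m+k}{k}\epsilon^k(1-\epsilon)^m\ge1/(8\epsilon m+2)$, and

$$F(m,\epsilon)\le(8\epsilon m+2)(1-\epsilon)^mN(2m,2\epsilon m).$$

Let $u=2+8\epsilon m/d$, and apply Proposition 6 with $q=1/u\le1/2$. We have

$$d+4qm\le d+\frac d{2\epsilon}\le\frac d\epsilon,\qquad(1-q)^{-2\epsilon m}\le e^{4q\epsilon m}\le e^{d/2},\qquad 8\epsilon m+2\le u^d.$$

So $F(m,\epsilon)\le2e^{d/2}u^{2d}G(d/\epsilon)(1-\epsilon)^m$. Finally, $2e^{d/2}\le4^d$. □

The upper bound in Theorem 3 now follows. Proposition 7 shows that $m^*$ is finite, and we may suppose $m^*\ge1$. With $L=\lambda(m^*-1)$, the inequalities $F(m^*-1,\epsilon)>\delta$ and $\epsilon\le\lambda$ give

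$$L<\Lambda+2d\ln(4+16L/d).$$

Since $2\ln(4+16x)\le x/2+O(1)$ for $x\geq0$, we obtain $L\le2\Lambda+O(d)$. Substituting this on the right, and using $\lambda\le\ln2$, gives $\lambda m^*\le\Lambda+O(d\ln(2+\Lambda/d))$.

## 4 Bounding the Sample Length from Below

In this section we turn an arbitrary large family of small patterns into a difficult distribution, losing nothing to first order. The first step is to find a regular subfamily. When $V_1,\dots,V_k$ are disjoint, we identify a sequence $B=(B_1,\dots,B_k)\in V_1\times\dots\times V_k$ with the set of its entries.

**Definition 8** *A non-empty set $\mathcal T\subseteq V_1\times\dots\times V_k$ is a* tree with degrees $D_1,\dots,D_k$ *if, among the initial segments of its members, each one of length $i-1$ has exactly $D_i$ extensions of length $i$, for $1\le i\le k$.*

Such a tree has $\prod_iD_i$ members. At most $|\mathcal T|/\prod_{i\in J}D_i$ of them have prescribed entries in a given set $J$ of positions.

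**Proposition 9** *Let $g=\ln G(d/\epsilon)$. There are a target $t$, a finite set $Y$, disjoint sets $V_1,\dots,V_k\subseteq Y$ with $1\le k\le d$ and $|V_i|\le1/(2\epsilon)$, a point $z\in Y$ in no $V_i$, and a tree $\mathcal T\subseteq V_1\times\dots\times V_k$ of members of $\mathcal E(Y,t)$, such that $\tau=\ln|\mathcal T|$ satisfies*

$$g-O\big(d\ln(2+g/d)\big)\le\tau\le g.$$

**Proof:** If $G(d/\epsilon)\le2^{5d}$, take a hypothesis that is far from some target at a point $y$ and close to it at a point $z$. Then $Y=\{y,z\}$ and $V_1=\{y\}$ give a tree with one member, which suffices.

Otherwise, choose $Y$ and $t$ attaining $G(d/\epsilon)$. Then $5d<|Y|\le d/\epsilon$. Order $Y$ uniformly at random and cut it into $4d$ blocks of sizes as equal as possible. Every block is non-empty and has at most $|Y|/(2d)\le1/(2\epsilon)$ points.

Reveal one at a time the positions of the points of a set of size at most $d$. Each point falls in a block not used by its predecessors with conditional probability at least $1/2$. So, for some partition, at least $2^{-d}G(d/\epsilon)$ of our patterns meet no block twice. Among these is a family $\mathcal B$ of at least $2^{-5d}G(d/\epsilon)>1$ patterns that all meet exactly the same blocks $V_1,\dots,V_k$. We have $1\le k\le d$, and we take $z$ from another block.

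We claim that every non-empty $\mathcal B\subseteq V_1\times\dots\times V_k$ contains a tree with degrees $2^{j_1},\dots,2^{j_k}$ such that

$$|\mathcal B|\le\prod_{i=1}^k2^{j_i+1}(j_i+2)^2.$$

This is trivial for $k=0$. For $k\geq1$, give an initial segment of length $k-1$ *type* $j$ if its number of extensions in $\mathcal B$ lies in $[2^j,2^{j+1})$. Since $\sum_{j\ge0}(j+2)^{-2}<1$, the segments of some type $j$ account for at least $|\mathcal B|/(j+2)^2$ members. There are then at least $|\mathcal B|/(2^{j+1}(j+2)^2)$ such segments. Apply induction to them, and retain $2^j$ extensions of each member of the resulting tree. This proves the claim.

For this tree, clearly $\tau\le g$. Put $j_i=0$ for $k<i\le d$. The inequality of arithmetic and geometric means gives

$$2^{-5d}e^g\le|\mathcal B|\le e^\tau\,2^d\left(2+\frac{\tau}{d\ln2}\right)^{2d},$$

and the lower bound on $\tau$ follows. □

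Fix such a tree. We say that a sample *misses* a set if it has no point in that set. For a distribution on $Y$, any sample that misses a member of $\mathcal T$ of measure at least $\epsilon$ is unreliable.

The next two propositions share a calculation. Take weights $\theta_1,\dots,\theta_k\ge0$ with sum 1, and write $\theta(J)=\sum_{i\in J}\theta_i$. Take also $a\in(0,1)$ with $a\le2\epsilon$. Let $\mathcal P$ give mass $a\theta_i$ to each point of $V_i$. This uses total mass at most $a/(2\epsilon)\le1$, and we put the remainder at $z$. Every member of $\mathcal T$ then has measure $a$.

Let $M$ be the number of members of $\mathcal T$ missed by a sample of length $m$. Its expectation under $\mathcal P^m$ is

$$\mathbf EM=\mu=e^{\tau-\ell},\qquad\text{where }\ \ell=m\ln\frac1{1-a}\le\frac{ma}{1-a}.$$

For $A\in\mathcal T$, let $\mathcal P_A$ be $\mathcal P$ conditioned on the complement of $A$, and let $\mathbf E_A$ denote expectation under $\mathcal P_A^m$. Now $\mathcal P_A^m$ is $\mathcal P^m$ conditioned on missing $A$. So every function $f$ of the sample satisfies

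$$\frac1{|\mathcal T|}\sum_{A\in\mathcal T}\mathbf E_Af=\frac{\mathbf E(Mf)}{\mu}.\tag{2}$$

For $A,B\in\mathcal T$, put $J(A,B)=\{i:\theta_i>0,\ A_i=B_i\}$. If $J(A,B)=J$, then

$$\mathcal P_A(B)=\frac a{1-a}\big(1-\theta(J)\big),\tag{3}$$

and so $B$ is missed with $\mathcal P_A^m$-probability at most $e^{-\ell(1-\theta(J))}$. Let $M_{A,J}$ count the missed members $B$ with $J(A,B)=J$. By the remark after Definition 8,

$$\mathbf E_AM_{A,J}\le\mu\prod_{i\in J}\frac{e^{\ell\theta_i}}{D_i}.\tag{4}$$

**Proposition 10** *If $\lambda m\ge\tau$, then $F(m,\epsilon)\ge2^{-d}e^{\tau-\lambda m}$.*

**Proof:** Take $a=\epsilon$, so that $\ell=\lambda m$ and $\mu\le1$. Choose the weights so that $D_i=e^{\tau\theta_i}$; if $\tau=0$, any weights will do. The right side of (4) is then $\mu^{1-\theta(J)}\le1$, so $\mathbf E_AM\le2^d$ for every $A$. Taking $f=M$ in (2) gives $\mathbf EM^2\le2^d\mu$. By the Cauchy–Schwarz inequality, $\mathcal P^m(M>0)\ge\mu^2/\mathbf EM^2\ge2^{-d}\mu$. □

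The factor $2^{-d}$ makes this useful only for small $\delta$. For larger $\delta$ we sample from one of the distributions $\mathcal P_A$. The use of (2) below is the planting argument of Mossel, Niles-Weed, Sun and Zadik [15], from their proof of the spread lemma of Alweiss, Lovett, Wu and Zhang [1]. We choose the weights so that the leading constant is preserved.

**Proposition 11** *Suppose that $\tau\ge2d$, $K\ge1$ and*

$$\lambda m\le\tau-d\ln(K^2\tau/d)-3d.$$

*Then $F(m,\epsilon)\ge1-2/K$.*

**Proof:** Put $\beta=d/\tau\le1/2$ and $c=\ln(K^2/\beta)>0$. Let $w_i=\max(0,\ln D_i-c)$ and $w=\sum_iw_i$. Then $w\ge\tau-cd\ge\lambda m+3d$.

Take $\theta_i=w_i/w$, and define $a$ by $a/(1-a)=\epsilon/(1-\beta)$. Then $a<1$ and $a\le2\epsilon$. Since $\lambda m\le\tau$,

$$\ell\le\frac{\epsilon m}{1-\beta}\le(1+2\beta)\lambda m\le\lambda m+2d\le w-d.$$

When $\theta_i>0$ we have $\ln D_i=c+w\theta_i$, and therefore

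$$\frac{e^{\ell\theta_i}}{D_i}\le\frac{\beta}{K^2}\,e^{-d\theta_i}.$$

Call $B$ *light* for $A$ if $\mathcal P_A(B)<\epsilon$. By (3), this means that $\theta(J(A,B))>\beta$; in particular $J(A,B)$ is non-empty. Summing (4) over such sets $J$, the expected number of light members missed under $\mathcal P_A^m$ is at most

$$\mu e^{-d\beta}\left(\left(1+\frac\beta{K^2}\right)^d-1\right)\le\mu e^{-d\beta}\left(e^{d\beta/K^2}-1\right)\le\frac\mu{K^2}.$$

The last step uses the convexity inequality $e^{x/K^2}-1\le(e^x-1)/K^2$. Thus, for every $A$, the probability of missing at least $\mu/K$ light members is at most $1/K$.

Now apply (2) with $f$ the indicator of the event $M<\mu/K$. The right side is at most $1/K$, so some $A$ has $\mathcal P_A^m(M<\mu/K)\le1/K$. For this $A$, with probability at least $1-2/K$ the sample misses at least $\mu/K$ members, of which fewer than $\mu/K$ are light. Such a sample is unreliable for $t$ and $\mathcal P_A$. □

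**Proof of Theorem 3:** Only the lower bound remains. By Proposition 9, it is enough to prove that $\lambda m^*$ is at least $\tau+\ln(1/\delta)$, less an error of the stated order.

Suppose that $\delta<2^{-d-1}$. At $m=\lceil\tau/\lambda\rceil$, Proposition 10 gives $F(m,\epsilon)\ge2^{-d}(1-\epsilon)>\delta$. So $\lambda m^*\ge\tau$, and the same proposition, applied at $m^*$, gives

$$\lambda m^*\ge\tau+\ln(1/\delta)-d\ln2.$$

Suppose instead that $\delta\ge2^{-d-1}$, so that $\ln(1/\delta)=O(d)$. If $\tau<2d$ there is nothing to prove. Otherwise take $K=3/(1-\delta)$. Since $1-2/K>\delta$, Proposition 11 forces

$$\lambda m^*>\tau-d\ln(K^2\tau/d)-3d.$$

As $\tau\le\Lambda$, this completes the proof. □

An example shows that the order of the error term cannot be reduced. Take $X=[0,1]\cup\{2\}$, $\mathcal C=\{0\}$, $\eta=1/2$ and $\gamma=0$. Let $\mathcal H$ consist of the indicators of the sets $[0,1]\setminus S$ with $|S|\le d$. Then $d^*=d$. A set $Y$ with a pattern of size at most $d$ has at most $2d$ points in $[0,1]$, so $G\le4^d$.

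Spread mass $\epsilon$ uniformly over $[0,1]$, and put the rest at 2. A sample with exactly $d$ points in $[0,1]$ is unreliable, so $F(m,\epsilon)\ge(\epsilon m/d)^d(1-\epsilon)^m$ for $m\ge d$. Consequently, for all sufficiently small $\delta$,

$$\lambda m^*-\Lambda\ge d\ln(\Lambda/d)-O(d).$$

## 5 The Leading Constant and the Pseudo-Dimension

We now examine the growth of $G$. From here on, implied constants may depend on the problem, on $d$ and on $\delta$.

**Proof of Corollary 4:** If $G$ is bounded, the assertion is immediate from Theorem 3. Suppose that it is unbounded, and let $n\ge2$. The Erdős–Rado lemma [9] says that every sufficiently large family of sets of a given size contains $n$ sets whose pairwise intersections all coincide. So some $\mathcal E(Y,t)$ contains $n$ such sets. Choose from each a point outside the common intersection. On the chosen points every singleton is a pattern, whence $G(n)\ge n$.

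Proposition 6, with $k=d$ and $q=1/(4d)$, gives $G(d/\epsilon)=O(G(1/\epsilon))$ for $\epsilon\le1/(2d)$. Hence $\Lambda=\ln G(1/\epsilon)+O(1)$. Also $G(n)\le(n+1)^d$, so $\Lambda=O(\ln(1/\epsilon))$. The formula follows from Theorem 3, since $1/\lambda=1/\epsilon+O(1)$. □

**Proposition 12** *(a) Let $p=\mathrm{Pdim}(\mathcal H)$ if $\gamma=0$, and $p=\mathrm{fat}_{\mathcal H}(\gamma/2)$ if $\gamma>0$. If $p$ is finite, then $d^*$ is finite and $G(n)=O(n^p)$.*

*(b) Let $\mathcal C=\mathbb R^X$ and $\eta<\eta'$. If $G_\eta$ and $G_{\eta'}$ are the counts at these two proximities, formed with the same $d$ and $\gamma$, then $G_\eta(n)\le2^dG_{\eta'}(n)$.*

**Proof:** Fix $Y$, $t$ and a witness $h_E$ for each $E\in\mathcal E(Y,t)$. Choose $\sigma:Y\to\{-1,1\}$ uniformly at random. Call $E$ *aligned* if $\sigma\cdot(h_E-t)>0$ on $E$, an event of probability $2^{-|E|}$. For aligned $E$,

$$\sigma\cdot(h_E-t)\ge\eta+\gamma\ \text{ on }E,\qquad|h_E-t|<\eta\ \text{ on }Y\setminus E.\tag{5}$$

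(a) By (5), a set shattered by the aligned patterns is $(\gamma/2)$-shattered by $\mathcal H$ when $\gamma>0$. When $\gamma=0$ it is pseudo-shattered: there are finitely many witnesses, so we may use $r=t+\eta_0\sigma$ with $\eta_0$ slightly less than $\eta$. Pajor's lemma and averaging over $\sigma$ therefore give

$$\sum_{E\in\mathcal E(Y,t)}2^{-|E|}\le\sum_{i\le p}\binom{|Y|}{i}.$$

If every subset of $Y$ is a pattern, the left side is $(3/2)^{|Y|}$, so $d^*$ is finite. Keeping only the terms with $|E|\le d$ gives $G(n)=O(n^p)$.

(b) Let $t'=t-(\eta'-\eta)\sigma$ on $Y$, and $t'=0$ elsewhere. By (5), every aligned pattern is a pattern for $t'$ at proximity $\eta'$. For some $\sigma$, a proportion at least $2^{-d}$ of the patterns of size at most $d$ are aligned. □

For a class of finite pseudo-dimension, Corollary 4 gives

$$\rho_{\mathcal H}(\eta)=\limsup_{n\to\infty}\frac{\ln G_\eta(n)}{\ln n}\tag{6}$$

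for every $\delta$ and every admissible $d$. It also shows that this number is either 0 or at least 1. Together with Proposition 12, this proves the first half of Theorem 5. The construction for the converse is given in the Appendix.

## 6 The Linear Case

For a linear space of dimension $p$, it is shown in [3] that $p\le d^*<7.5p$. As an illustration of our formula, we find the largest leading constant that such a space can have.

**Proposition 13** *Let $\mathcal C=\mathbb R^X$ and $\gamma=0$. If $\mathcal H$ is a linear space of dimension $p\ge2$, then $\rho_{\mathcal H}(\eta)\le\lfloor p/2\rfloor$. For the polynomials of degree less than $p$ on $[0,1]$, and every $\eta>0$,*

$$m^*(\epsilon,\delta)=\frac{\lfloor p/2\rfloor\ln(1/\epsilon)+O(\ln\ln(1/\epsilon))}{\epsilon}.$$

**Proof:** We bound $G$ by the argument of [8]. Identify $\mathcal H$ with $\mathbb R^p$. A set $Y$ of $n$ points imposes the $2n$ constraints $\pm(h(y)-t(y))<\eta$; discard any that do not depend on $h$. Choose a witness for each pattern of size at most $d$. Each witness violates at most $d$ constraints, and different witnesses violate different sets of constraints.

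Tighten the constraints slightly and then perturb them, so that these sets are unchanged, the witnesses lie in open cells, and the bounding hyperplanes are in general position. If there are fewer than $p$ hyperplanes, there are at most $2^p$ cells. Otherwise each of our cells has a vertex, which strictly violates at most $d$ constraints, and each vertex belongs to $2^p$ cells.

Retain each constraint independently with probability $1/2$. With probability at least $2^{-p-d}$, such a vertex is a vertex of the closed polyhedron defined by the retained constraints. By the upper bound theorem [14], a polyhedron in $\mathbb R^p$ defined by at most $2n$ inequalities has $O(n^{\lfloor p/2\rfloor})$ vertices. Hence $G(n)=O(n^{\lfloor p/2\rfloor})$.

For polynomials, put $k=\lfloor p/2\rfloor$ and $t(x)=\eta x^{2k}$, and take $d\ge k$. For each $k$-element set $E\subseteq[0,1]$, the polynomial

$$h_E(x)=t(x)+\eta-\eta\prod_{y\in E}(x-y)^2$$

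has degree less than $p$. On $[0,1]$ we have $0\le h_E-t\le\eta$, with the value $\eta$ taken exactly on $E$. Thus $G(n)\ge\binom nk$, and Corollary 4 completes the proof. □

## 7 Conclusions

The dimensions of [3] decide whether valid generalisation is possible. We have shown that the number of small error patterns decides the sample length to first order, whenever that length is large compared with $d/\epsilon$. Apart from monotonicity and the gap between 0 and 1, nothing restricts the dependence of the leading constant on $\eta\in(0,1/2]$.

The proof of Theorem 3 uses only that being close and being far are mutually exclusive. It therefore applies unchanged to vector-valued functions, to partial concept classes, and to random $\epsilon$-nets for any set system of finite VC-dimension. We have bounded the second-order term but have not identified it for each class, and that question remains open.

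## Appendix: Proof of the Converse in Theorem 5

We need finite families whose restrictions grow with a prescribed exponent. Set systems with non-integer growth exponents go back to Assouad [4], and random constructions appear in [6]. We prove the version required here.

**Proposition 14** *Let $k\ge2$ and $n\ge8$ be integers, and let $1\le r<k$. There are disjoint sets $W_1,\dots,W_k$, each of size at most $n$, and a family $\mathcal B\subseteq W_1\times\dots\times W_k$ with $|\mathcal B|\ge n^r/2$, such that every set $S$ of $s\ge1$ points satisfies*

$$|\{B\cap S:B\in\mathcal B\}|\le2^{k+1}s^r.$$

**Proof:** First let $k=2$. Form a random bipartite graph with $n$ vertices on each side and edge probability $n^{r-2}$. By Chebyshev's inequality, it has at least $n^r/2$ edges with probability at least $1/2$.

Put $u=\lceil4s^r\rceil$. A set of $s\le 2n$ vertices can span $u$ edges only if $s^2/4\ge4s^r$, which implies $(2-r)\ln s\ge1$. In that case

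$$(2-r)s^{r-1}\ge(2-r)\big(1+(r-1)\ln s\big)\ge1,$$

so $(2-r)u\ge s$. Since also $u\ge4s$, a given $s$-set spans at least $u$ edges with probability at most

$$\left(\frac{es^2n^{r-2}}{4u}\right)^u\le\left(\frac e8\left(\frac s{2n}\right)^{2-r}\right)^u\le\left(\frac e8\right)^{4s}\left(\frac s{2n}\right)^s.$$

There are at most $(2en/s)^s$ such sets, and $\sum_{s\ge1}(e^5/8^4)^s<1/2$. Hence some graph has at least $n^r/2$ edges, with at most $4s^r$ inside any $s$-set. Its edges have at most $1+s+4s^r\le8s^r$ distinct intersections with an $s$-set.

In general, write $r=r_0+j$, where $1\le r_0<2$ and $j$ is an integer with $0\le j\le k-2$. Take the product of the graph for $r_0$ with $j$ sets of size $n$ and $k-2-j$ sets of size 1. The number of intersections is at most $8s^{r_0}(2s)^j2^{k-2-j}=2^{k+1}s^r$. □

**Proof of the converse in Theorem 5:** If $\rho$ is identically zero, a class with one member will do. Otherwise fix an integer $k>\rho(1/2)$.

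*The class.* Let $Q=\{a_1,a_2,\dots\}$ consist of the rationals in $(0,1/2]$ and the discontinuities of $\rho$. List as $(b_j,n_j)$, $j\ge1$, all pairs in which $b_j\in Q$, $\rho(b_j)\ge1$ and $n_j\ge8$ is an integer. Choose $\eta_j\in(0,b_j)$ so that $b_j-\eta_j<1/j$ and none of $a_1,\dots,a_j$ lies in $(\eta_j,b_j)$.

Let $\mathcal B_j\subseteq W_{j,1}\times\dots\times W_{j,k}$ be given by Proposition 14 with $r=\rho(b_j)$ and $n=n_j$, all the sets $W_{j,l}$ being disjoint. Give each $X_l=\bigcup_jW_{j,l}$ a linear order, and put $X=\bigcup_lX_l$. For $B\in\bigcup_i\mathcal B_i$ and $v\in W_{j,l}$, define

$$h_B(v)=\begin{cases}0&\text{if }B_l<v,\\1&\text{if }B_l=v,\\2\eta_j&\text{if }B_l>v.\end{cases}$$

Let $\mathcal H$ be the class of these $[0,1]$-valued functions. It has at most $(2s+1)^k$ restrictions to any $s$ points, so its pseudo-dimension is finite.

Fix $\eta\in(0,1/2]$ and $d\ge\max(k,d^*)$. By (6) and Corollary 4, it suffices to show that $\ln G(n)/\ln n\to\rho(\eta)$. Let $0<\xi<1$, and call $j$ *active* if $\eta_j<\eta$.

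*The lower bound.* We may assume $\rho(\eta)\ge1$. Either $\eta\in Q$ or $\rho$ is continuous at $\eta$. So there is $b\in Q$ with $b\le\eta$ and $\rho(b)\ge\rho(\eta)-\xi$, and necessarily $\rho(b)\geq1$. For each $n\ge8$, the index $j$ of the pair $(b,n)$ is active.

Take $Y=\bigcup_lW_{j,l}$ and the constant target $\eta_j$. The values $0$ and $2\eta_j$ are close to this target. The value 1 is far from it, because $1-\eta_j>1/2\ge\eta$. Every member of $\mathcal B_j$ is therefore a pattern, and $G(kn)\ge n^{\rho(\eta)-\xi}/2$.

*The upper bound.* Call an active $j$ *exceptional* if $\rho(b_j)>\rho(\eta)+\xi$. There are only finitely many such $j$. Indeed, if $\eta=a_i$, then every active $j\ge i$ has $b_j\le\eta$. If $\eta\notin Q$, then $\rho$ is continuous at $\eta$ and every active $j$ has $b_j<\eta+1/j$.

Fix a target $t$ and a set $Y$ of at most $n$ points. Call $v\in Y\cap W_{j,l}$ *special* if the values $0$ and $2\eta_j$ are close to $t(v)$ and the value 1 is not. This forces $j$ to be active. At a point $v\in Y\cap X_l$ that is not special, $h_B$ is close to $t$ exactly when $B_l$ lies in a certain, possibly empty, interval of $X_l$.

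Choose one witness $h_B$ for each pattern of size at most $d$. For each $l$, consider the chosen witnesses with least and greatest $B_l$. If both are close to $t$ at a non-special point of $Y\cap X_l$, then so are all the chosen witnesses. Thus our patterns together contain at most $2dk$ non-special points.

On the set $S$ of special points, the pattern of $h_B$ is $B\cap S$. The number of patterns of size at most $d$ is therefore at most $4^{dk}$ times the number of distinct sets $B\cap S$.

The empty set and the exceptional families $\mathcal B_j$ contribute $O(1)$ such sets. If $\rho(\eta)=0$, every active $j$ is exceptional, and so $G$ is bounded. Otherwise, let $s_j$ be the number of special points in $\bigcup_lW_{j,l}$. By Proposition 14, and since $\rho(\eta)+\xi\ge1$, the remaining families contribute at most

$$2^{k+1}\sum_js_j^{\rho(\eta)+\xi}\le2^{k+1}n^{\rho(\eta)+\xi}$$

non-empty sets. Hence $G(n)=O(n^{\rho(\eta)+\xi})$. Letting $\xi\to0$ in the two bounds completes the proof. □
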